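# On the iteration complexity of split feasibility problems with zero-convex polynomial representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient projection algorithm of Nimana and Petrot solves split feasibility problems whose convex sets are described by possibly nonconvex functions. This paper studies its cost when one set is described by a polynomial of degree at most $d$ and lies between concentric balls of radii $1/2$ and $2$. We construct a planar example that requires $\exp(cd^2/\log d)$ iterations to reach a fixed small accuracy. This holds for every choice of zero-subgradients, up to a factor depending on the step-size bounds. We prove an upper bound with the same order of exponent in all Hilbert spaces, provided that the linear operator is well conditioned and each cut has depth proportional to the distance from the set. For accuracy $\varepsilon\le1/16$, the sharp order of the exponent under these assumptions is $d^2/\log(1+d/\log(1/\varepsilon))$. For convex polynomials it is $d\log(1/\varepsilon)$.

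*2020 Mathematics Subject Classification.* 90C25, 90C26, 14P10.

*Key words and phrases.* Split feasibility problem, zero-convex polynomial, lower bound, modulus of convexity.

## 1. Introduction

Given closed convex sets $C$, $Q$ and a linear operator $A$, the split feasibility problem of Censor and Elfving [4] asks for

$$(\mathbf{SFP})\qquad x^*\in C\quad\text{with}\quad Ax^*\in Q.$$

The standard method for it is the CQ-algorithm of Byrne [3], which Xu [13] studied in Hilbert spaces. That method uses the metric projections onto both sets.

If a set is given by an inequality $f(x)\le0$, a projection onto a separating half-space can be used instead. Censor and Reem [5] observed that this does not require $f$ to be convex. They introduced zero-convex functions and singled out nonconvex polynomials as a subclass of particular interest [5, Section 1.5 and Example 4]. Nimana and Petrot [9] then gave a subgradient projection algorithm for (**SFP**) with zero-convex representations. They proved weak convergence under weak lower semicontinuity and boundedness of the selected zero-subgradients, without an estimate of the number of iterations.

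Such estimates are known for sets described by *convex* polynomials. Borwein, Li and Yao [2] obtained rates for cyclic projections with exponents depending on the degree and the dimension. Ochiai, Sekiguchi and Waki [10] found the exact rate of alternating projections between a convex polynomial epigraph and a tangent line. Residual functions with the dimension-free exponent $1/d$ for convex polynomials appear in [14]. In these results the constants depend on the instance. Nie and Zhao [8] treat (**SFP**) with general polynomials by semidefinite relaxations. We know of no earlier determination of the worst-case dependence of projection methods on the degree of a nonconvex polynomial representation.

In this work we show how far the theorem of [9] can be made quantitative for polynomial data. The answer is governed by

$$\Lambda(d,\varepsilon):=\frac{d^2}{\log\bigl(1+d/\log(1/\varepsilon)\bigr)},\qquad d\ge2,\quad 0<\varepsilon\le\frac1{16}.$$

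Suppose that $C$ is the zero sublevel set of a polynomial of degree at most $d$ and lies between concentric balls of radii $1/2$ and $2$. Suppose also that $A$ is well conditioned, that the step sizes obey fixed bounds, and that the initial error is at most one. Theorem 3.8 gives a planar instance that requires a constant times $\exp(c\Lambda)$ iterations to reach accuracy $\varepsilon$, whichever zero-subgradients are selected. Theorem 3.9 shows that a constant times $\exp(c'\Lambda)$ iterations suffice in every Hilbert space when the cuts are deep. At fixed accuracy the worst case is therefore $\exp(\Theta(d^2/\log d))$, against $\exp(\Theta(d))$ for convex polynomials. The reason is geometric: a convex body of this kind can stay within $\exp(-cd^2/\log d)$ of a tangent line along a fixed length, and this order cannot be improved.

The construction combines products of the type used by Newman [7] with the dominant-term principle behind Viro's patchworking [12]. The opposite estimate uses the length–area method [1]. It was suggested by the theorem of Passare and Rullgård [11] that the amoeba of a plane curve of degree $d$ has area $O(d^2)$. An additional argument is needed to gain the logarithm.

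**Notations.** All Hilbert spaces are real and nonzero. We write $B(x,r)$ for a closed ball, $P_D$ for the metric projection onto $D$, $f_+:=\max\{f,0\}$, and $S^f_{\le,0}:=\{x:f(x)\le0\}$. Throughout, $d\ge2$ is an integer, $0<\varepsilon\le1/16$, $L:=\log(1/\varepsilon)$ and $\Lambda:=\Lambda(d,\varepsilon)$. The positive constants $c_0,c_1,\dots$ and those implied by $O(\cdot)$ are absolute. Concavity of the logarithm gives

$$\Lambda\ge dL,\qquad \frac{d^2}{\log(1+d/(tL))}\le t\Lambda\quad(t\ge1).\tag{1.1}$$

## 2. Zero-convex polynomials and the flatness of their sublevel sets

In this section we recall zero-convexity, construct very flat sublevel sets, and prove that their flatness has the largest possible order.

Following [5], a vector $u$ is a *zero-subgradient* of $f:H\to\mathbb R$ at $x$, written $u\in\partial^0f(x)$, if

$$f(x)+\langle u,y-x\rangle\le0\quad\text{for all }y\in S^f_{\le,0}.$$

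The function $f$ is *zero-convex* if such a vector exists at every point. In that case $S^f_{\le,0}$ is an intersection of closed half-spaces. Conversely, $f$ is zero-convex if $S^f_{\le,0}$ is closed and convex [5, Proposition 1].

A *polynomial of degree at most $d$* on $H$ is a continuous function whose restriction to every finite-dimensional affine subspace is such a polynomial. We denote by $\mathcal P_d(H)$ the class of zero-convex polynomials $f$ of degree at most $d$ for which

$$B(e,1/2)\subset S^f_{\le,0}\subset B(e,2)\quad\text{for some }e\in H.\tag{2.1}$$

Our construction starts from the logarithm of a Newman-type product.

**Lemma 2.1.** *Let $K\ge0$ be an integer and let $\delta:=2^{-K}$. Put*

$$q_r(z):=2\cosh z-2+r^2,\qquad b(t):=\sum_{r\in\{1,2^{-1},\dots,2^{-K}\}}\log q_r(\delta t+r).$$

*Then $|b''|\le3$, $\ 1/8\le b'(0)\le3$, and*

$$b(t)-b(-t)\ge\tfrac14\min\{t,1\}\qquad(t\ge0).\tag{2.2}$$

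*Proof.* With $w=2\cosh z-2$ we have

$$|(\log q_r)''(z)|=\frac{|2r^2-(2-r^2)w|}{(w+r^2)^2}\le\frac2{r^2}.$$

Hence $|b''|\le2\delta^2\sum r^{-2}\le3$. Since $2r^2\le q_r(r)\le3r^2$ and $\sinh r\le 3r/2$, we also have $b'(0)\le\frac32\delta\sum r^{-1}\le3$.

For $z=\delta t\ge0$,

$$b(t)-b(-t)=\sum_r\log\Bigl(1+\frac{4\sinh z\sinh r}{q_r(z-r)}\Bigr),$$

and every summand is nonnegative. If $z\le1$, take the smallest available $r\ge z$. Then $q_r(z-r)\le3r^2$, so the fraction is at least $z/r\ge\min\{t,1/2\}$. If $z>1$, take $r=1$. Then $q_1(z-1)\le3\sinh z$, so the fraction exceeds $1$. This proves (2.2), which implies $b'(0)\ge1/8$. □

The next proposition produces an algebraic function that can grow like a power far larger than its degree and has no other real branch. As $X$ increases, the balance that determines the root passes from one group of terms of the polynomial to the next.

**Proposition 2.2.** *There are absolute constants $\eta\in(0,1/300]$ and $\ell_0\ge\eta^{-2}$ with the following property. For all integers $K\ge0$, $\ell\ge\ell_0$ and all $R\ge3$, there are a real polynomial $P(X,Y)$ and a smooth function $h:[1,R]\to(0,\infty)$ such that:*

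(i) *$\deg_XP\le2\ell(K+1)$ and $\deg_YP\le10\,\eta^{-1}2^K\log R$;*

(ii) *for $X\in[1,R]$ and $Y\in\mathbb R$, the value $P(X,Y)$ has the sign of $h(X)-Y$, and the root $Y=h(X)$ is simple;*

(iii) *$h$ is convex and $Xh'(X)/h(X)\ge\eta\ell2^K$.*

*Proof.* Take $\delta$ and $b$ from Lemma 2.1. We assume $\eta\le1/300$ and $\lambda:=\ell\eta^2\ge1$. The constant $\eta$ will be fixed in Step 4, and $\ell_0$ is chosen after it.

Let $G(t):=b(t)-2t^2+\text{const}$, normalized so that $\max G=0$. We have $-7\le G''\le-1$ and $G'(0)\in[1/8,3]$. Thus the maximum is attained at some $t_0\in[1/56,3]$, and

$$-\tfrac72(t-t_0)^2\le G(t)\le-\tfrac12(t-t_0)^2,\qquad |G'(t)|\le7|t-t_0|.\tag{2.3}$$

Note that $t_0>4\eta$ and that $G$ also satisfies (2.2).

*Step 1: the polynomial.* Put $s:=\delta^{-1}\log X\in[0,S]$, where $S:=\delta^{-1}\log R\ge1$. Let $j_-$ be the largest even integer not exceeding $-4/\eta$. Let $j_+$ be the smallest odd integer not less than $(S+4)/\eta$. Define

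$$P(X,Y):=X^{\ell(K+1)}\sum_{j=j_-}^{j_+}(-Y)^{j-j_-}\exp\Bigl(\ell\, b\bigl((-1)^j(s-j\eta)\bigr)-2\ell\eta^2j^2\Bigr).$$

Each factor $q_r(\pm\delta(s-j\eta)+r)$ is a linear combination of $X$, $1$ and $X^{-1}$. Also $j_+-j_-\le(S+8)/\eta+4\le10S/\eta$. Hence $P$ is a polynomial satisfying (i). It is positive when $Y\le0$.

For $Y>0$, write $Y=\exp(\ell\eta(4s+\zeta))$ and set

$$\xi_j:=j\eta-s,\qquad t_j:=(-1)^{j+1}\xi_j,\qquad g_j:=G(t_j),\qquad w_j:=e^{\ell(g_j+\zeta\xi_j)}.$$

Since $4\eta js-2\eta^2j^2=2s^2-2\xi_j^2$, the polynomial $P$ equals a smooth positive factor times $W_0-W_1$, where

$$W_0:=\sum_{j\text{ even}}w_j,\qquad W_1:=\sum_{j\text{ odd}}w_j.$$

For each parity, the numbers $t_j$ form a progression with spacing $2\eta$. As $\xi_{j_-}\le-4$ and $\xi_{j_+}\ge4$, there are an even index $m$ and an odd index $n$ with

$$|t_m-t_0|\le\eta,\qquad |t_n-t_0|\le\eta.\tag{2.4}$$

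*Step 2: there is at most one root.* We claim that

$$\partial_\zeta(W_1-W_0)=\ell\sum_jt_jw_j>0\quad\text{for every }\zeta\in\mathbb R.\tag{2.5}$$

Let $W:=\sum_{t_j>0}t_jw_j$. We compare the negative terms with $W$.

Suppose first that $t_j\le-2\eta$. Then $j\ne j_\pm$, and $t_{j-1},t_{j+1}$ are the two numbers $|t_j|\pm\eta$. Both are at least $|t_j|/2$. By (2.2) and $G''\ge-7$,

$$g_j\le G(|t_j|)-\frac\eta2\le\frac{g_{j-1}+g_{j+1}}2+\frac{7\eta^2}2-\frac\eta2\le\frac{g_{j-1}+g_{j+1}}2-\frac\eta4.$$

Hence $w_j\le e^{-\ell\eta/4}\sqrt{w_{j-1}w_{j+1}}$, and so

$$|t_j|w_j\le e^{-\ell\eta/4}(t_{j-1}w_{j-1}+t_{j+1}w_{j+1}).$$

These terms total at most $2e^{-\ell\eta/4}W$.

There remain at most two indices with $-2\eta<t_j<0$. For such an index we have $\xi_m<\xi_j<\xi_n$ and $|t_j|\le\min\{t_m,t_n\}$. Moreover, (2.3) and (2.4) give $g_j\le\min\{g_m,g_n\}-t_0^2/4$. Thus $w_j\le e^{-\ell t_0^2/4}\max\{w_m,w_n\}$ for either sign of $\zeta$. These terms total at most $2e^{-\ell t_0^2/4}W$.

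Since $t_0\ge1/56$, claim (2.5) follows for $\ell\ge\ell_0$, where $\ell_0$ depends only on $\eta$.

*Step 3: location of the root.* Put $a_j:=t_j-t_0$ and let $|\zeta|\le\eta$. With the upper sign for odd $j$,

$$w_j=e^{\pm\ell\zeta t_0}\widetilde w_j,\qquad \widetilde w_j:=e^{\ell(g_j\pm\zeta a_j)}.$$

By (2.3) and (2.4),

$$\widetilde w_j\le\exp\Bigl(\lambda\Bigl(1-\frac{a_j^2}{4\eta^2}\Bigr)\Bigr),\qquad \widetilde w_m,\widetilde w_n\ge e^{-5\lambda}.$$

For a fixed parity the numbers $a_j/(2\eta)$ have spacing one. The sum of the $\widetilde w_j$ over that parity therefore lies between $e^{-5\lambda}$ and $(1+\sqrt\pi)e^\lambda\le e^{3\lambda}$. Consequently,

$$|\log(W_1/W_0)-2\ell\zeta t_0|\le8\ell\eta^2.$$

As $t_0>4\eta$, the difference $W_1-W_0$ changes sign on $(-\eta,\eta)$. By (2.5) it has exactly one real zero $\zeta(s)$, and this zero is simple and smooth in $s$. Thus (ii) holds with

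$$h(X):=e^{V(s)},\qquad V(s):=\ell\eta(4s+\zeta(s)).$$

*Step 4: convexity.* At $\zeta=\zeta(s)$, let $\mathbb E_i$ and $\operatorname{Var}_i$ denote mean and variance for the probability weights $w_j/W_i$ on the indices of parity $i$. By Step 3 these weights are at most $\exp(\lambda(6-a_j^2/(4\eta^2)))$. When $|a_j|\ge5\eta$, this is at most $\exp(6-a_j^2/(4\eta^2))$. It follows that

$$\mathbb E_i\,a_j^2=O(\eta^2),\qquad i=0,1.\tag{2.6}$$

Since $j\eta=s\pm(t_0+a_j)$, for small $\eta$ we get

$$\Delta:=\mathbb E_1(j\eta)-\mathbb E_0(j\eta)=2t_0+O(\eta)\ge t_0.$$

Put $\psi_j(s):=g_j(s)+j\eta\zeta(s)$. The root equation reads

$$\log\sum_{j\text{ odd}}e^{\ell\psi_j}=\log\sum_{j\text{ even}}e^{\ell\psi_j}.$$

Differentiating once and twice with respect to $s$ yields

$$\Delta\,\zeta'=\mathbb E_0g_j'-\mathbb E_1g_j',$$

$$\Delta\,\zeta''=\mathbb E_0g_j''-\mathbb E_1g_j''+\ell\bigl(\operatorname{Var}_0\psi_j'-\operatorname{Var}_1\psi_j'\bigr).$$

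Here $|g_j'|\le7|a_j|$ and $|g_j''|\le7$. The first identity and (2.6) give $\zeta'=O(\eta)$. Within one parity, $\psi_j'$ differs from a quantity independent of $j$ by $g_j'\pm a_j\zeta'=O(|a_j|)$. Both variances are therefore $O(\eta^2)$, and $\zeta''=O(1+\lambda)=O(\ell\eta^2)$.

We can now fix an absolute $\eta$ so small that $V'\ge3\ell\eta$ and $|V''|\le\ell^2\eta^2$. Since $\delta\le1\le\ell\eta$,

$$\frac{Xh'}h=\frac{V'}\delta\ge\eta\ell2^K,\qquad \frac{X^2h''}h=\frac{V''+V'(V'-\delta)}{\delta^2}>0.$$

This proves (iii). □

We now turn the graph of $h$ into a convex body.

**Theorem 2.3.** *For every $d\ge2$ and $0<\varepsilon\le1/16$, there are $f\in\mathcal P_d(\mathbb R^2)$ and a smooth even convex function $\varphi:\mathbb R\to\mathbb R$ such that*

$$S^f_{\le,0}=\{(s,y):\varphi(s)+(y-1)^2\le1\},$$

*$\varphi(0)=0$, $\varphi(1)=1$, $\varphi(s)>0$ for $s\ne0$, and*

$$\varphi(2\varepsilon)\le\varepsilon\,e^{-c_0\Lambda}.\tag{2.7}$$

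*Moreover, $\nabla f$ does not vanish on the zero set of $f$.*

*Proof.* A set of the displayed form is convex. It contains $(\pm1,1)$, $(0,0)$ and $(0,2)$, and it is contained in $[-1,1]\times[0,2]$. It therefore satisfies (2.1) with centre $(0,1)$.

Put $u:=d/L$ and let $u_0$ be a large absolute constant. If $u<u_0$, take $n:=2\lfloor d/2\rfloor$, $\varphi(s):=s^n$ and $f(s,y):=s^n+y^2-2y$. Since $2\varepsilon\le\varepsilon^{3/4}$,

$$\varphi(2\varepsilon)/\varepsilon\le\varepsilon^{n/4}\le e^{-dL/8}.\tag{2.8}$$

In this case $\Lambda\le dL\,u_0/\log(1+u_0)$, so (2.7) holds.

If $u\ge u_0$, apply Proposition 2.2 with

$$K:=\Bigl\lfloor\log_2\frac{\eta u}{80}\Bigr\rfloor,\qquad \ell:=\Bigl\lfloor\frac d{8(K+1)}\Bigr\rfloor,\qquad R:=(2\varepsilon)^{-2}.$$

Since $d\ge u$, a sufficiently large $u_0$ ensures $K\ge0$ and $\ell\ge\ell_0$. Both partial degrees of $P$ are at most $d/4$. Let $N\le d/2$ be their sum. The exponent $\Gamma:=\eta\ell2^K$ satisfies $\Gamma\ge2$ and

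$$\Gamma L\ge\frac{\eta^2d^2}{2560\log_2u}.\tag{2.9}$$

For $s\in\mathbb R$ define

$$X(s):=\frac{1+Rs^2}{1+s^2}\in[1,R),\qquad F(s):=(1+s^2)h(X(s)),\qquad \varphi:=\frac{F-F(0)}{F(1)-F(0)}.$$

The function $w\mapsto(1+w)h\bigl((1+Rw)/(1+w)\bigr)$ is strictly increasing on $[0,\infty)$. It is convex, being the perspective of $h$ composed with an affine map. Hence $\varphi$ is even and convex, and it is positive away from zero. Since $X(2\varepsilon)\le2$ and $X(1)\ge R/2$, Proposition 2.2(iii) gives

$$\varphi(2\varepsilon)\le\frac{F(2\varepsilon)}{F(1)}\le\frac{h(2)}{h(R/2)}\le(16\varepsilon^2)^\Gamma\le\varepsilon^\Gamma\le\varepsilon\,e^{-\Gamma L/2}.$$

Together with (2.9), this proves (2.7).

Finally, set

$$f(s,y):=(1+s^2)^N\,P\Bigl(X(s),\ \frac{F(0)+(F(1)-F(0))(2y-y^2)}{1+s^2}\Bigr).$$

This is a polynomial of degree at most $2N\le d$. By Proposition 2.2(ii), it is a smooth positive multiple of $\varphi(s)+y^2-2y$.

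In both cases the function $\varphi(s)+y^2-2y$ is convex and takes a negative value. Its gradient, and hence that of $f$, is nonzero on its zero set. □

For the opposite estimate we show that a polynomial cannot keep the sign pattern of a flat boundary over too many scales.

**Lemma 2.4.** *Let $p(s,y)$ be a real polynomial of degree at most $d$, and let $I$ be a compact interval of length $T>0$. Let $a:I\to(0,\infty)$ be continuous, and suppose that the total variation of $\log a$ is at most $V$, where $V\ge1/2$. Assume that for all $v\in I$ and $s>0$,*

$$p(s,-e^v)>0,\qquad\text{and}\qquad p(s,e^v)\le0\iff s\le a(v).\tag{2.10}$$

*Then $T\le c_1d^2/\log(1+d/V)$.*

*Proof.* Suppose first that $V\le d/4$. Put

$$\kappa:=\sqrt{V/d}\le\tfrac12,\qquad \lambda:=\log(1/\kappa),\qquad M:=\lceil4V/\kappa\rceil.$$

Then $8V\le M\le5V/\kappa$. Divide $I$ into consecutive open intervals $I_1,\dots,I_M$ of length $w:=T/M$, disregarding endpoints. Let $a_i$ be the value of $a$ at the midpoint of $I_i$.

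From now on $s$ is complex and $dm$ denotes planar area. Define annuli and probability measures on them by

$$R_i:=\{s:\kappa a_i<|s-a_i|<a_i\},\qquad d\mu_i:=\frac{\mathbf 1_{R_i}\,dm(s)}{2\pi\lambda|s-a_i|^2}.$$

Outside a finite set $Z\subset\mathbb C$, the polynomial $p(s,\cdot)$ is nonzero and its distinct nonzero roots are locally holomorphic functions $y_\nu(s)$. Put $v_\nu:=\log|y_\nu|$, and let $n_i(s)$ be the number of $\nu$ with $v_\nu(s)\in I_i$.

*Step 1: counting roots.* We claim that

$$\Sigma:=\sum_{i=1}^M\int n_i\,d\mu_i\le2d+\frac{6d\lambda M^2}T.\tag{2.11}$$

Let $N(s,v)$ count the roots of $p(s,\cdot)$ in $|y|<e^v$, with multiplicity. Adjoin intervals $I_0$ and $I_{M+1}$ of length $w$ at the two ends of $I$. Let $D_i(s)\in[0,d]$ be the mean of $N(s,\cdot)$ over $I_i$. Then $n_i\le D_{i+1}-D_{i-1}$, and summation by parts gives

$$\Sigma\le2d+\sum_{i=2}^{M-1}\int D_i\,d(\mu_{i-1}-\mu_{i+1}).\tag{2.12}$$

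For $z\in\mathbb C$, the mean of $\log|s-z|$ on the circle $|s-a_i|=r$ equals $\log\max\{r,|z-a_i|\}$. It follows that

$$\log(a_i+|z|)-\log(3/\kappa)\le\int\log|s-z|\,d\mu_i(s)\le\log(a_i+|z|).$$

Factoring a nonzero complex polynomial $q$ of degree at most $d$, we obtain

$$\Bigl|\int\log|q|\,d(\mu_i-\mu_j)\Bigr|\le d\Bigl(\log\frac3\kappa+\Bigl|\log\frac{a_i}{a_j}\Bigr|\Bigr).\tag{2.13}$$

Let $U(s,v)$ be the mean of $\log|p(s,y)|$ on $|y|=e^v$. By Jensen's formula, $wD_i(s)$ is the difference of the values of $U(s,\cdot)$ at the endpoints of $I_i$. Apply (2.13) to $p(\cdot,y)$, which is nonzero for all but finitely many $y$, and average over the two circles. The logarithmic singularities are integrable, so Fubini's theorem applies. The sum in (2.12) is then at most

$$\frac{2d}w\Bigl(M\log\frac3\kappa+2V\Bigr)\le\frac{2dM}w\Bigl(\lambda+\log3+\frac14\Bigr)\le\frac{6d\lambda M}w.$$

This proves (2.11).

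*Step 2: length.* Call $i$ *good* if the variation of $\log a$ on $I_i$ is at most $2V/M$. At least $M/2$ indices are good. Since $2V/M\le\kappa/2$, a good index satisfies $|a(v)-a_i|\le\kappa a_i$ on $I_i$.

Fix a good $i$ and a radius $r\in(\kappa a_i,a_i)$ for which the circle $|s-a_i|=r$ avoids $Z$. We claim that every $v\in I_i$ equals $v_\nu(s)$ for some $\nu$ and some $s$ on this circle.

If not, the argument principle shows that $N(s,v)$ is constant on the circle. At its two real points, nonreal roots occur in conjugate pairs, so $N(s,v)$ is odd exactly when $p(s,e^v)p(s,-e^v)<0$. But

$$0<a_i-r<a(v)<a_i+r.$$

By (2.10), $N(a_i-r,v)$ is odd and $N(a_i+r,v)$ is even. This contradiction proves the claim.

The values of the $v_\nu$ on the circle thus cover $I_i$, and hence

$$\int_{|s-a_i|=r}\ \sum_{\nu:\,v_\nu\in I_i}|\nabla v_\nu|\,|ds|\ge w.$$

Integrating against $dr/r$ and summing over the good indices gives

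$$J:=\sum_{i=1}^M\int_{R_i}\ \sum_{\nu:\,v_\nu\in I_i}\frac{|\nabla v_\nu|}{|s-a_i|}\,dm\ge\frac{T\lambda}2.\tag{2.14}$$

*Step 3: area.* The Jacobian of $\log y_\nu$ is $|\nabla v_\nu|^2$. The cylinder $\{\log y:\log|y|\in I\}$ has area $2\pi T$. Almost every point of it is covered at most $d$ times, because $p(\cdot,y)$ has at most $d$ zeros. Therefore

$$\int_{\mathbb C}\ \sum_{\nu:\,v_\nu\in I}|\nabla v_\nu|^2\,dm\le2\pi dT.$$

The Cauchy–Schwarz inequality gives $J^2\le(2\pi dT)(2\pi\lambda\Sigma)$. With (2.14), this yields $T\lambda\le16\pi^2d\,\Sigma$.

If $T\ge3\lambda M^2$, then $\Sigma\le4d$ by (2.11), so $T\le64\pi^2d^2/\lambda$. Otherwise $T\le75\lambda\kappa^2d^2\le75d^2/\lambda$, because $\lambda\kappa\le1$. In either case,

$$T\le\frac{128\pi^2d^2}{\log(d/V)}.$$

As $d/V\ge4$, this has the required form.

If $V>d/4$, divide $I$ into at most $8V/d$ intervals, on each of which $\log a$ has variation at most $d/4$. By the first case each has length $O(d^2)$. Thus $T=O(dV)$, and $dV\le d^2/\log(1+d/V)$. □

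**Theorem 2.5.** *There is an absolute constant $c_2\ge1$ with the following property. Let $H$ be a Hilbert space, $f\in\mathcal P_d(H)$ and $C:=S^f_{\le,0}$. If $x,x'\in C$ and $\|x-x'\|\ge\varepsilon$, then*

$$B\Bigl(\frac{x+x'}2,\ \exp(-c_2\Lambda)\Bigr)\subset C.$$

*Proof.* Let $z$ be any boundary point of $C$. Since $C$ has interior points, there is a unit vector $n$ with $\langle n,\cdot-z\rangle\ge0$ on $C$. We may assume $\|x-z\|\ge\varepsilon/2$. With $e$ as in (2.1), we have $\langle n,e-z\rangle\ge1/2$ and $\|e-z\|\le2$. Put

$$y_0:=\frac{\langle n,x-z\rangle}{\langle n,e-z\rangle}\ge0.$$

Taking the inner product with $n$ shows that the midpoint of $x$ and $x'$ is at distance at least $y_0/4$ from $z$. By (1.1), it suffices to prove

$$y_0\ge\min\{\varepsilon/8,\ \exp(-4c_1\Lambda)\}.$$

Suppose $y_0<\varepsilon/8$. Then $x-z=s_0t+y_0(e-z)$, where $t\perp n$ is a unit vector and $s_0\ge\varepsilon/4$. Set

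$$p(s,y):=f\bigl(z+st+y(e-z)\bigr).$$

The set $\{p\le0\}$ is compact and convex and lies in $\{y\ge0\}$. It contains $(0,0)$, $(0,1)$, $(1/2,1)$ and $(s_0,y_0)$. Hence $\bar a(y):=\max\{s:p(s,y)\le0\}$ is concave and continuous on $[y_0,1]$, with values in $[\varepsilon/4,4]$.

For $y_1\in(y_0,1)$, the function $a(v):=\bar a(\exp v)$ satisfies (2.10) on $[\log y_1,0]$. It has at most two intervals of monotonicity, so the variation of $\log a$ is at most $2\log(16/\varepsilon)\le4L$. Lemma 2.4 and (1.1) give $\log(1/y_1)\le4c_1\Lambda$. Letting $y_1\downarrow y_0$ completes the proof. □

**Remark 2.6.** The body in Theorem 2.3 contains the points $(\pm2\varepsilon,\varphi(2\varepsilon))$. Their midpoint is within $\varphi(2\varepsilon)$ of the boundary. Thus the infimum of the moduli of convexity at $\varepsilon$ of the sets defined by $\mathcal P_d$ is $\exp(-\Theta(\Lambda))$, uniformly in $d$ and $\varepsilon$.

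## 3. Problem formulation and its complexity

In this section we apply the geometric estimates to the algorithm of [9]. We first specify the class of problems.

**Problem 3.1.** Let $f\in\mathcal P_d(H_1)$ and let $g:H_2\to\mathbb R$ be any zero-convex function. Let $A:H_1\to H_2$ be a bounded linear operator with

$$\tfrac12\|y\|\le\|A^*y\|\le\|y\|\qquad(y\in H_2).$$

Put $C:=S^f_{\le,0}$ and $Q:=S^g_{\le,0}$, and assume $\Omega:=C\cap A^{-1}(Q)\ne\emptyset$. Given $x_1$ with $\operatorname{dist}(x_1,\Omega)\le1$, find a point within distance $\varepsilon$ of $\Omega$.

**Algorithm 3.2** ([9, Algorithm 3.2]). For $k\ge1$, compute

$$\begin{aligned}
z_k&:=Ax_k-\beta_k\frac{g_+(Ax_k)}{\|v_k\|^2}v_k, && v_k\in\partial^0g(Ax_k),\\
y_k&:=x_k+\gamma_kA^*(z_k-Ax_k),\\
x_{k+1}&:=y_k-\alpha_k\frac{f_+(y_k)}{\|u_k\|^2}u_k, && u_k\in\partial^0f(y_k).
\end{aligned}$$

A quotient with zero numerator is read as zero.

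**Condition 3.3.** For some $\tau\in(0,1)$ and all $k$,

$$\tau\le\alpha_k\le2-\tau,\qquad \tau\le\beta_k\le1,\qquad \tau\le\gamma_k\le(2-\tau)/\|A\|^2.$$

All parameter sequences allowed in Theorems 3.9 and 4.6 of [9] satisfy this condition for some $\tau$.

We need two lemmas. The first is [9, Lemma 3.5] with its last term omitted; that term is nonpositive when $\beta_k\le1$.

**Lemma 3.4.** *Under Condition 3.3, every $q\in\Omega$ satisfies*

$$\|x_{k+1}-q\|^2\le\|x_k-q\|^2-\gamma_k(2-\gamma_k\|A\|^2)\|z_k-Ax_k\|^2-\alpha_k(2-\alpha_k)\frac{f_+(y_k)^2}{\|u_k\|^2}.$$

The second converts Theorem 2.5 into an error bound. The use of uniform convexity in projection methods goes back to Gubin, Polyak and Raik [6].

**Lemma 3.5.** *Let $f_1,\dots,f_m\in\mathcal P_d(H)$ and $C_i:=S^{f_i}_{\le,0}$. Let $D$ be closed and convex, and suppose that $E:=D\cap\bigcap_iC_i\ne\emptyset$. If $\operatorname{dist}(x,E)>\varepsilon$, then the distance from $x$ to one of $D,C_1,\dots,C_m$ exceeds*

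$$\rho:=\exp(-2c_2\Lambda).$$

*Proof.* By (1.1), $\rho\le\varepsilon/2$ and $\rho\le\exp(-c_2\Lambda(d,\varepsilon/2))$. Suppose that all the distances are at most $\rho$. Put $z:=P_Ex$ and $w:=(z+P_Dx)/2\in D$.

For each $i$ we have $\|P_{C_i}x-z\|\ge\varepsilon/2$, and $w$ is within $\rho$ of $(z+P_{C_i}x)/2$. Theorem 2.5 gives $w\in C_i$. Thus $w\in E$, although $\|x-w\|\le(\|x-z\|+\rho)/2<\|x-z\|$. This is a contradiction. □

The following assumption is used only for upper bounds.

**Assumption 3.6.** The cuts are *deep*: for some $\theta\in(0,1]$ and all $k$,

$$\frac{f_+(y_k)}{\|u_k\|}\ge\theta\operatorname{dist}(y_k,C),\qquad \frac{g_+(Ax_k)}{\|v_k\|}\ge\theta\operatorname{dist}(Ax_k,Q).$$

**Remark 3.7.** Selections with $\theta=1$ always exist [5, Proposition 1(d)]. Some restriction on the selection is necessary for a uniform upper bound. Indeed, at an infeasible point a zero-subgradient can be multiplied by any number greater than one, which makes the step arbitrarily short.

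We can now state the lower bound.

**Theorem 3.8.** *For every $d\ge2$ and $0<\varepsilon\le1/16$, there is an instance of Problem 3.1 with $H_1=\mathbb R^2$, $H_2=\mathbb R$ and linear $g$ that has the following property. For all parameters satisfying Condition 3.3 and all selections of zero-subgradients,*

$$\operatorname{dist}(x_k,\Omega)>\varepsilon\qquad\text{whenever}\qquad k\le\frac\tau2\exp(2c_0\Lambda).$$

*Proof.* Take $f$ and $\varphi$ from Theorem 2.3. Let $A(s,y):=y$, $g(t):=t$ and $x_1:=(2\varepsilon,0)$. Then $D:=A^{-1}(Q)$ is the closed lower half-plane, $x_1\in D$, and $\Omega=\{0\}$. With $\sigma:=\varphi(2\varepsilon)\le1$, the point $w:=(2\varepsilon,\sigma)$ belongs to $C$.

Let $x^+$ be a relaxed projection of $x$ onto a half-plane, with relaxation parameter in $(0,2-\tau]$. Every point $q$ of that half-plane satisfies

$$\|x^+-q\|^2\le\|x-q\|^2-\frac\tau2\|x^+-x\|^2.\tag{3.1}$$

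A nontrivial step from $x_k$ to $y_k$ has this form, with parameter $\gamma_k\beta_k$ and a half-plane containing $D$. Hence $\|y_k-x_1\|\le\|x_k-x_1\|$.

A nontrivial step from $y_k$ to $x_{k+1}$ also has this form, with parameter $\alpha_k$ and a half-plane containing $C$. If its length is $t$, then (3.1) with $q=w$ gives

$$\begin{aligned}
\|x_{k+1}-x_1\|^2-\|y_k-x_1\|^2
&=\|x_{k+1}-w\|^2-\|y_k-w\|^2+2\langle x_{k+1}-y_k,w-x_1\rangle\\
&\le-\frac\tau2t^2+2\sigma t\le\frac{2\sigma^2}\tau.
\end{aligned}\tag{3.2}$$

It follows that $\|x_k-x_1\|^2\le2(k-1)\sigma^2/\tau$. By (2.7), this is less than $\varepsilon^2$ for the stated values of $k$. Since $\|x_1\|=2\varepsilon$, we obtain $\|x_k\|>\varepsilon$. □

The order of the exponent cannot be increased, even in infinite dimensions.

**Theorem 3.9.** *Suppose that Condition 3.3 and Assumption 3.6 hold. For every instance of Problem 3.1, the sequence generated by Algorithm 3.2 satisfies*

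$$\operatorname{dist}(x_k,\Omega)\le\varepsilon\qquad\text{whenever}\qquad k>17\,\tau^{-4}\theta^{-2}\exp(4c_2\Lambda).$$

*In particular, it converges in norm to a point of $\Omega$.*

*Proof.* Put $a_k:=\operatorname{dist}(Ax_k,Q)$ and $b_k:=\operatorname{dist}(y_k,C)$. The definition of a zero-subgradient gives $g_+(Ax_k)\le\|v_k\|a_k$. Hence

$$\tau\theta a_k\le\|z_k-Ax_k\|\le a_k.$$

Lemma 3.4 with $q=P_\Omega x_k$ now yields

$$\operatorname{dist}(x_{k+1},\Omega)^2\le\operatorname{dist}(x_k,\Omega)^2-\tau^4\theta^2(a_k^2+b_k^2).\tag{3.3}$$

Since $\gamma_k\|A\|\le4$, we have $\operatorname{dist}(x_k,C)\le4a_k+b_k$. The right inverse $A^*(AA^*)^{-1}$ of $A$ has norm at most $2$, so $\operatorname{dist}(x_k,A^{-1}(Q))\le2a_k$.

As long as $\operatorname{dist}(x_k,\Omega)>\varepsilon$, Lemma 3.5 therefore gives $\rho<4a_k+b_k$, and so $a_k^2+b_k^2\ge\rho^2/17$. By (3.3), this can happen for at most $17\tau^{-4}\theta^{-2}\rho^{-2}$ indices. The distances to $\Omega$ are nonincreasing, which proves the estimate.

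Finally, Lemma 3.4 gives $\|x_j-x_k\|\le2\operatorname{dist}(x_k,\Omega)$ for $j\ge k$. Since $\varepsilon$ can be taken arbitrarily small, the sequence is Cauchy and its limit belongs to $\Omega$. □

**Remark 3.10.** The instance in Theorem 3.8 is covered by the convergence theory of [9]. Its functions are continuous on finite-dimensional spaces. They are also Lipschitz on bounded sets, so the selections with $\theta=1$ are bounded along the iterates. The slow progress is not caused by a singular representation, since $\nabla f\ne0$ on the boundary of $C$.

The example also limits stopping rules for any method. The point $x_1$ is within $\exp(-c_0\Lambda)$ of both constraint sets, yet it is at distance $2\varepsilon$ from their intersection. The exponent in Lemma 3.5 therefore has the optimal order.

## 4. Some related results

In this section we consider the simultaneous method and compare our bounds with those for convex polynomials.

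### 4.1. Several zero-convex polynomial constraints

Let $f_1,\dots,f_m\in\mathcal P_d(H)$ and $C_i:=S^{f_i}_{\le,0}$, and suppose that $E:=\bigcap_iC_i\ne\emptyset$. The simultaneous method of [9, (4.4)] is

$$x_{k+1}:=x_k-\alpha_k\sum_{i=1}^m\omega_i\frac{(f_i)_+(x_k)}{\|u_{i,k}\|^2}u_{i,k},\qquad u_{i,k}\in\partial^0f_i(x_k),\tag{4.1}$$

where the weights $\omega_i$ are positive and sum to one.

**Corollary 4.1.** *Let $\tau\le\alpha_k\le2-\tau$ for all $k$, where $\tau\in(0,1)$.*

(i) *There is an instance with $H=\mathbb R^2$, $m=2$ and $\operatorname{dist}(x_1,E)\le1$ such that, for all weights and selections, $\operatorname{dist}(x_k,E)>\varepsilon$ whenever $k\le\frac\tau2\exp(2c_0\Lambda)$.*

(ii) *Suppose that $\operatorname{dist}(x_1,E)\le1$ and that $(f_i)_+(x_k)/\|u_{i,k}\|\ge\theta\operatorname{dist}(x_k,C_i)$ for some $\theta\in(0,1]$ and all $i,k$. Then $\operatorname{dist}(x_k,E)\le\varepsilon$ whenever $k>(\tau^2\theta^2\min_i\omega_i)^{-1}\exp(4c_2\Lambda)$.*

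*Proof.* For (i), take $f_1(s,y):=f(s,y)$ and $f_2(s,y):=f(s,-y)$ with $f$ from Theorem 2.3, and let $x_1:=(2\varepsilon,0)$. Then $E=\{0\}$. By the calculation in (3.2), a relaxed step for either function increases $\|\cdot-x_1\|^2$ by at most $2\sigma^2/\tau$. By convexity, so does their weighted average. We conclude as in Theorem 3.8.

For (ii), convexity of the squared norm and the zero-subgradient inequality give, for $q\in E$,

$$\|x_{k+1}-q\|^2\le\|x_k-q\|^2-\alpha_k(2-\alpha_k)\sum_i\omega_i\frac{(f_i)_+(x_k)^2}{\|u_{i,k}\|^2}.$$

By Lemma 3.5 with $D=H$, the decrease is at least $\tau^2\theta^2\rho^2\min_i\omega_i$ while $\operatorname{dist}(x_k,E)>\varepsilon$. Summation proves the claim. □

### 4.2. Comparison with convex polynomial representations

The term $d^2/\log d$ disappears when the polynomial itself is convex.

**Proposition 4.2.** *If $f$ is required to be convex in Problem 3.1, then Theorems 3.8 and 3.9 hold with $\Lambda$ replaced by $d\log(1/\varepsilon)$ and with different absolute constants.*

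*Proof.* For the lower bound, use the standard example $s^n+y^2-2y$ and (2.8). For the upper bound, it suffices to prove Theorem 2.5 with radius $\exp(-O(dL))$. We use Chebyshev's inequality: a polynomial of degree at most $d$ that is bounded in absolute value by one on $[-1,1]$ is bounded by $(2|t|)^d$ for $|t|\ge1$.

Let $e$ be as in (2.1). If $f(e)=0$, convexity would force $f$ to vanish on $B(e,1/2)$ and hence everywhere. We may therefore normalize $f(e)=-1$. For $u\in C$, the point $e-(u-e)/4$ also belongs to $C$, so convexity gives $f(u)\ge-5$. Chebyshev's inequality then yields $|f|\le5\cdot12^d$ on $B(e,3)$. By convexity and (2.1), we also have $f(u)\ge1$ whenever $\|u-e\|\ge4$.

Let $x,x'\in C$ satisfy $\|x-x'\|\ge\varepsilon$. Let $w$ be their midpoint and put $\mu:=-f(w)\in[0,5]$. Convexity gives $|f|\le2\mu$ on $[x,x']$. A point on the same line at distance $6$ from $w$ is at distance at least $4$ from $e$. Hence $1\le2\mu(24/\varepsilon)^d$. For a unit vector $v$ and $0\le t\le\mu/(10\cdot12^d)$,

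$$f(w+tv)\le-(1-t)\mu+5\cdot12^d\,t\le0.$$

Thus $C$ contains the ball of radius $\frac1{20}(\varepsilon/288)^d$ about $w$. □

**Remark 4.3.** Fix $\tau$ and $\theta$. Within Problem 3.1 and under Condition 3.3 and Assumption 3.6, the worst-case iteration counts for convex and zero-convex polynomials have exponents of the same order when $\log(1/\varepsilon)\ge d$. For fixed $\varepsilon$ and $d\to\infty$, they are $\exp(\Theta(d))$ and $\exp(\Theta(d^2/\log d))$, respectively. In particular, the second is not bounded by any fixed power of the first. We have not determined the best constants in these exponents.
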